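# Corrupt Bandits without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a corrupt bandit, the learner observes a feedback whose mean is a function of the mean reward. Gajane, Urvoy and Kaufmann determined the optimal regret when these functions are known and invertible, and conjectured that a pointwise separation condition can replace invertibility. We show that the conjecture fails for every algorithm, and we determine what is achievable instead. For Bernoulli feedback and any non-constant $\mathcal C^2$ corruption functions, at almost every vector of mean feedbacks, the optimal regret against the worst compatible rewards is $VT+C\log T+o(\log T)$. Here $V$ is the value of a matrix game, and $C$ is an average of Graves–Lai constants weighted by the optimal strategy of that game. We prove the lower bound and match it, for a known horizon, with an algorithm built on a Bernoulli factory. Below two derivatives, the second term can be polynomial in $T$. The bounds also apply to randomized response with undisclosed privacy levels.

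**Keywords:** multi-armed bandits, corrupted feedback, partial identification, Bernoulli factories, local privacy

## 1. Introduction

A learner in a stochastic multi-armed bandit (MAB) normally sees the rewards it collects. In the corrupt bandit of Gajane, Urvoy and Kaufmann (2018), an arm with mean reward $\mu_a$ returns only a feedback of mean $\lambda_a=g_a(\mu_a)$. Let arm 1 be optimal, let $\Delta_a=\mu_1-\mu_a$, and let $d$ be the Bernoulli Kullback–Leibler divergence. For known, continuous and strictly monotone $g_a$, they prove that the optimal regret is asymptotic to

$$\sum_{a\ge2}\frac{\Delta_a}{d(\lambda_a,g_a(\mu_1))}\,\log T,\tag{1}$$

and that their algorithm kl-UCB-CF attains it.

These assumptions let the learner recover $\mu_a$ from $\lambda_a$, which is not always possible. The rate at which an item attracts comments may be high for both very good and very bad items. Clicks may be lost at an unknown rate. Users who apply randomized response may choose their own privacy level and keep it secret. Gajane et al. close their paper by conjecturing that kl-UCB-CF does not need invertibility, provided that

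$$\lambda_a\neq g_a(\mu_1)\quad\text{for every suboptimal arm }a.\tag{2}$$

A short argument refutes this. Our main result is the law that replaces (1):

$$VT+\Big(\sum_a\pi_aC_a\Big)\log T+o(\log T).$$

The vector $\pi$ is the best mixture of arms for a learner who knows $\lambda$, and $V$ is its worst-case regret per round. The constant $C_a$ is the cost of certifying that arm $a$ has positive weight in this mixture. Learning the weights themselves costs nothing at the logarithmic scale, even when they depend on an arm that is pulled only $O(\log T)$ times.

Later work on locally private bandits (Basu et al., 2019; Ren et al., 2020) treats known mechanisms. Agrawal et al. (2024) allow unknown contamination and obtain logarithmic bounds when the best arm remains distinguishable. The static game that defines $V$ and $\pi$ comes from treatment choice under partial identification (Manski, 2007; Stoye, 2007). In partial monitoring, games with unavoidable linear regret are studied through the benchmark of Rustichini (1999), whose minimax exponents were characterized by Lattimore (2022). That benchmark uses worst-case reward, whereas we keep the usual regret and seek problem-dependent constants. Each $C_a$ is a program of the kind introduced by Graves and Lai (1997). We know of no earlier result giving the second term of the regret when the best arm is unidentifiable.

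Section 2 sets up the problem. Section 3 states the lower bounds, and Section 4 examines kl-UCB-CF and gives an optimal algorithm. Section 5 applies the results to privacy, and Section 6 evaluates the constants on examples. Section 7 proves the main lower bound and outlines the upper bound. The remaining proofs are in the appendices.

## 2. The Corrupt Bandit Problem without Invertibility

There are $K\ge2$ arms. Each pull of arm $a$, independently of the past, earns an unobserved reward of mean $\mu_a$ and reveals a Bernoulli feedback of mean $\lambda_a$. The learner knows a nonempty compact set $G_a\subset[0,1]^2$ containing $(\mu_a,\lambda_a)$. A known continuous corruption function corresponds to taking its graph as $G_a$. Larger sets describe unknown corruption parameters. Algorithms may be randomized and may depend on the horizon $T$.

Let $\Lambda_a$ be the set of possible values of $\lambda_a$, and let $\Lambda=\prod_a\Lambda_a$. The extreme mean rewards compatible with a mean feedback $y$ are

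$$l_a(y)=\min\{m:(m,y)\in G_a\},\qquad u_a(y)=\max\{m:(m,y)\in G_a\}.$$

We omit the argument when it is $\lambda_a$, and write $\mu\sim\lambda$ when $(\mu_a,\lambda_a)\in G_a$ for all $a$. We use $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the supremum norm and $\Sigma$ for the probability simplex on the arms.

The law of the pull counts $N(T)=(N_a(T))_a$ depends only on $\lambda$. The largest expected regret among the instances with mean feedback $\lambda$ is therefore $R_T(\lambda)=\Phi_\lambda(\mathbb E_\lambda N(T))$, where for $n\in\mathbb R_+^K$

$$\Phi_\lambda(n)=\max_{\mu\sim\lambda}\sum_an_a\big(\max_j\mu_j-\mu_a\big)=\max_j\,(Mn)_j,\qquad M_{ja}=(u_j-l_a)\mathbf 1\{j\ne a\}.$$

The function $\Phi_\lambda$ is nondecreasing, subadditive and positively homogeneous, and $0\le\Phi_\lambda(n)\le|n|$. Define

$$V(\lambda)=\min_{p\in\Sigma}\Phi_\lambda(p),\qquad \operatorname{Excess}_T(\lambda)=R_T(\lambda)-TV(\lambda)\ \ge 0.$$

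Thus $V$ is the value of the matrix game $M$, in which the learner picks a column and Nature picks a row. It vanishes exactly when one arm is optimal for all $\mu\sim\lambda$.

**Fact 1** (Bohnenblust, Karlin and Shapley, 1950; Shapley and Snow, 1950). *Suppose that each player in a matrix game has a unique optimal strategy. Then its support is exactly the set of best responses to the other player's optimal strategy. All sufficiently close matrices also have unique optimal strategies. These have the same supports and are rational functions of the entries.*

**Definition 1.** *A vector $\lambda$ is* regular *if it has a neighbourhood in $\mathbb R^K$, contained in $\Lambda$, on which the $l_a$ and $u_a$ are continuous, the learner and Nature have unique optimal strategies $\pi$ and $\rho$, and $\pi$ is $\mathcal C^2$. We write $\Omega$ for the open set of regular vectors.*

**Proposition 1.** *If the $G_a$ are graphs of non-constant $\mathcal C^2$ functions, then $\Omega$ has full Lebesgue measure in $\Lambda$.*

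The proof is in Appendix III. For $\lambda\in\Omega$, let $S(\lambda)$ be the support of $\pi(\lambda)$, and define the *gaps*

$$c_b(\lambda)=(\rho^\top M)_b-V\in[0,1].$$

By Fact 1, $S$ is locally constant, $c$ is continuous, and $c_b=0$ exactly when $b\in S$. Since $\Phi_\lambda(n)\ge\rho^\top Mn$,

$$\operatorname{Excess}_T(\lambda)\ge\sum_bc_b(\lambda)\,\mathbb E_\lambda N_b(T).\tag{3}$$

**Two arms.** Put $P=u_1-l_2$ and $Q=u_2-l_1$, so that $\Phi_\lambda(n)=\max(Pn_2,Qn_1)$. The optimal strategies are unique exactly when $PQ\ne0$. If $Q<0$, then $S=\{1\}$, $V=0$ and $c_2=P$. The case $P<0$ is symmetric. If $P,Q>0$, then

$$\pi_1=\frac{P}{P+Q},\qquad V=\frac{PQ}{P+Q}.\tag{4}$$

## 3. Lower Bounds on the Regret for MAB with Non-Invertible Corruption

Condition (2) does not rule out linear regret.

**Proposition 2.** *Let $g_1,\dots,g_K$ be continuous, with none constant on an interval and at least one not injective. There are two instances, each with a unique optimal arm and satisfying (2) relative to that arm, on which the regrets of any algorithm sum to at least a positive constant times $T$.*

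We therefore measure efficiency by the excess. An algorithm is *uniformly efficient* if $\operatorname{Excess}_T(\lambda)=o(T^\alpha)$ for all $\lambda\in\Omega$ and $\alpha>0$. For $\lambda\in\Omega$ and $a\in S(\lambda)$, define

$$\operatorname{Alt}_a(\lambda)=\{\lambda'\in\Omega:\ a\notin S(\lambda'),\ \lambda'_b=\lambda_b\text{ for all }b\in S(\lambda)\},$$

$$C_a(\lambda)=\inf\Big\{c(\lambda)\cdot\eta:\ \eta\in\mathbb R_+^K,\ \sum_b\eta_b\,d(\lambda_b,\lambda'_b)\ge1\ \text{ for all }\lambda'\in\operatorname{Alt}_a(\lambda)\Big\},\tag{5}$$

$$C(\lambda)=\sum_{a\in S(\lambda)}\pi_a(\lambda)\,C_a(\lambda).$$

**Theorem 1.** *For every uniformly efficient algorithm and every $\lambda\in\Omega$,*

$$\liminf_{T\to\infty}\frac{R_T(\lambda)-TV(\lambda)}{\log T}\ge C(\lambda).$$

Both results are proved in Section 7. The bound differs from those of Lai and Robbins (1985) and Graves and Lai (1997) in two ways. First, an alternative counts only if it removes an arm from the support. Alternatives that shift the weights or add an arm impose no constraint, although ignoring them would cause linear excess. Second, the programs for different arms are averaged. A single run never has to certify the whole support.

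Continuity of the $g_a$ suffices for (1). Without invertibility, a logarithmic second term needs smoothness. Write $\mathcal C^\beta$ for the functions with a $(\beta-1)$-Hölder derivative.

**Theorem 2.** *For each $\beta\in(1,2)$ there are two $\mathcal C^\beta$ corruption functions and a rectangle $U\subset\Lambda$ with the following property. For every algorithm, all $\lambda$ in a dense $G_\delta$ subset of $U$ satisfy*

$$\limsup_{T\to\infty}\ T^{-\alpha}\operatorname{Excess}_T(\lambda)=\infty\qquad\text{for every }\alpha<1-\beta/2.$$

The proof is in Appendix II.

## 4. Algorithms for MAB with Non-Invertible Corruption

### 4.1 The behaviour of kl-UCB-CF

Let $\hat\lambda_a(t)$ be the empirical mean feedback of arm $a$, and let $f(t)=\log t+3\log\log t$ for $t\geq 3$. The algorithm kl-UCB-CF pulls an arm with the largest index

$$\max\{m:\ N_a(t)\,d(\hat\lambda_a(t),g_a(m))\le f(t)\}.$$

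**Proposition 3.** *Let $K=2$ and let $g_1,g_2$ be continuous and onto $[0,1]$. If $\lambda\in(0,1)^2$ and $u_2<u_1<1$, then kl-UCB-CF satisfies $\mathbb E_\lambda N_2(T)=O(\log T)$ and*

$$\liminf_{T\to\infty}\frac{\mathbb E_\lambda N_2(T)}{\log T}\ge\frac1{\min_{m\ge u_1}d(\lambda_2,g_2(m))}.$$

The proof is in Appendix IV. So kl-UCB-CF settles on the arm with the larger $u_a$, whatever the true rewards are. Section 6.2 shows that it can exceed (1) by an arbitrary factor even when $\lambda$ determines $\mu$.

### 4.2 Draw, Test and Commit (DTC-CF)

Matching Theorem 1 requires controlling expected pull counts of order $T$ to within $o(\log T)$. Their target values can depend on an arm outside the support. For example, if the intervals $[l_a,u_a]$ are $[0,1]$, $[0,u_2]$ and $\{0.9\}$ with $0.9<u_2<1$, then $\pi=(1-u_2,0,u_2)$. From $O(\log T)$ pulls of arm 2 one cannot estimate $u_2$ accurately enough.

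One can, however, *draw* an arm with exactly the right probability without estimating that probability. This is the task of a Bernoulli factory (Keane and O'Brien, 1994), which Dughmi et al. (2017) used to implement allocation rules in mechanism design. We combine a factory with an estimate-then-test scheme like that of Dong and Ma (2023).

Fix a compact set $\Gamma\subset\Omega$, a tolerance $\gamma\in(0,1)$, and $r\in(0,1/2)$ such that every closed $\|\cdot\|$-ball of radius $r$ centred in $\Gamma$ lies in $\Omega$. The algorithm uses two objects, constructed in Section 7.3.

- A *lottery* pulls the arms and outputs one of them. For a small $\theta>0$ and all $\lambda\in\Gamma$, its output has law

$$q_a(\lambda)=\begin{cases}\big(1-\theta(K-\#S(\lambda))\big)\,\pi_a(\lambda)&a\in S(\lambda),\\ \theta&a\notin S(\lambda).\end{cases}\tag{6}$$

- For $x\in\Gamma$ and $a\in S(x)$, a *plan* $\eta^{x,a}\in\mathbb R_+^K$ is derived from a near-optimal solution of (5).

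**Algorithm 1: DTC-CF.** Put $\delta=(\log T)^{-1/8}$. Each step uses fresh observations, and play stops at time $T$.

1. *Estimate.* Pull each arm $\lceil\sqrt{\log T}\rceil$ times, obtaining means $\hat\lambda$. Let $\Gamma_0=\{x\in\Gamma:\|x-\hat\lambda\|\le\delta\}$.
   - If $\Gamma_0\ne\emptyset$, choose $x\in\Gamma_0$ with $C(x)\le\inf_{\Gamma_0}C+\gamma$.
   - Otherwise leave $x$ undefined and pull each arm $\lceil\log^2T\rceil$ times, obtaining $\tilde\lambda$. If no point of $\Gamma$ is within $\delta$ of $\tilde\lambda$, use the fallback below.
2. *Draw.* Run the lottery, obtaining $\hat a_0$.
3. *Short test.* If $x$ is defined and $\hat a_0\in S(x)$, pull each arm $b$ exactly $\lceil\eta_b^{x,\hat a_0}\log T\rceil$ times. If the resulting means are within $3\delta$ of $x$, set $\hat a=\hat a_0$ and go to step 5.
4. *Long test.* Pull each arm $\lceil r^{-2}\log T\rceil$ times, and let $y$ be a point of $\Gamma$ nearest to the resulting means. Let $\hat a$ be the first of $\hat a_0,\hat a_1,\dots$ that lies in $S(y)$, where $\hat a_1,\hat a_2,\dots$ come from further runs of the lottery.
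5. *Commit.* Pull $\hat a$ in all remaining rounds.

*Fallback.* Replace $l_a$ and $u_a$ by the least and greatest $m$ such that $(m,y)\in G_a$ for some $y$ within $\delta$ of $\tilde\lambda_a$, or by 0 and 1 if there is no such $m$. Draw $\hat a$ from an optimal strategy of the resulting game and go to step 5.

**Theorem 3.** *For any sets $G_a$, the parameters $(\Gamma,r,\gamma)$ can be chosen as functions of $T$ so that DTC-CF satisfies*

$$R_T(\lambda)=V(\lambda)\,T+C(\lambda)\log T+o(\log T)\qquad\text{for every }\lambda\in\Omega,$$

*and $R_T(\lambda)=V(\lambda)T+o(T)$ for every $\lambda\in\Lambda$.*

Thus Theorem 1 is tight. By Proposition 1, the expansion holds on an open set of full measure for $\mathcal C^2$ corruption functions. By Theorem 2, this statement fails for every smaller Hölder exponent.

## 5. Local Privacy with Undisclosed Privacy Levels

Symmetric randomized response at level $\epsilon$ gives $\lambda_a-\frac12=s(\mu_a-\frac12)$, where $s=\tanh(\epsilon/2)$. Suppose that each user draws a level in $[\epsilon_-,\epsilon_+]$, independently of the reward, from an unknown distribution that may depend on the item. The same relation then holds with an unknown, arm-dependent slope in $[s_-,s_+]$. This defines $G_a$.

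Assume $0<s_-<s_+$, and put $k=s_+/s_-$ and $z_a=\lambda_a-\frac12$. For $z_a\ge0$,

$$l_a=\tfrac12+z_a/s_+,\qquad u_a=\min\{1,\tfrac12+z_a/s_-\}.$$

**Corollary 1.** *Let $K=2$ and $0<z_2\le z_1<s_-/2$. Up to $o(\log T)$, the optimal regret is*

$$\frac{(kz_1-z_2)(kz_2-z_1)}{s_+(k-1)(z_1+z_2)}\,T\quad\text{if }z_1<kz_2,\qquad\qquad\frac{kz_1-z_2}{s_+\,d(\lambda_2,\frac12+kz_1)}\,\log T\quad\text{if }z_1>kz_2.$$

Indeed, $P=(kz_1-z_2)/s_+$ and $Q=(kz_2-z_1)/s_+$. In the first case (4) applies, and $C=0$ because both arms are in the support. In the second case, $\operatorname{Alt}_1$ consists of the vectors with $z'_1=z_1$ and $kz_1<z_2'<s_+/2$.

By Pinsker's inequality, the second coefficient is at most $1/(2s_+^2P)$. This bound involves the weakest permitted privacy level, even if every user chooses the strongest. Arm 2 is then pulled less often than (1) requires for a known common level. The two results are consistent, because a learner who does not know the levels must accept linear regret on the ambiguous instances.

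## 6. Evaluation on Examples

### 6.1 Invertible corruption

For continuous and strictly monotone $g_a$, we have $M_{ja}=\mu_j-\mu_a$. Every $\mu\in(0,1)^K$ with a unique best arm, say arm 1, gives a regular vector with $S=\{1\}$, $V=0$ and $c_b=\Delta_b$. The constraints in (5) reduce to $\eta_b\,d(\lambda_b,g_b(\mu_1))\ge1$ for each $b\ge2$. This recovers (1).

### 6.2 An identifiable instance

Let $g_1$ be the identity and let $\tau\in(0,1/2)$. Let $g_2$ be $\mathcal C^2$ and strictly monotone on each of $[0,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1]$, with these values:

| $m$ | $0$ | $1/4$ | $1/2$ | $5/8$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|
| $g_2(m)$ | $0$ | $0.1$ | $0.9$ | $0.1+\tau$ | $0.1+\tau^2$ | $1$ |

Take $\mu=(5/8,1/4)$. Condition (2) holds, $\lambda$ is regular, and $\lambda$ determines $\mu$. Alternatives need $l_2(\lambda'_2)>5/8$, so $\operatorname{Alt}_1=\{5/8\}\times(0.9,1)$. The coefficients of $\log T$ compare as follows.

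| | Coefficient | Order as $\tau\to0$ |
|---|---|---|
| kl-UCB-CF (lower bound, Proposition 3) | $\frac{3/8}{d(0.1,\,0.1+\tau^2)}$ | $\tau^{-4}$ |
| Formula (1) | $\frac{3/8}{d(0.1,\,0.1+\tau)}$ | $\tau^{-2}$ |
| Optimal (Theorems 1 and 3) | $\frac{3/8}{d(0.1,\,0.9)}$ | $1$ |

### 6.3 One ambiguous arm

Let all the $g_a$ be $\mathcal C^2$, with $g_b'$ nowhere zero for $b\ge2$. Suppose that $\lambda_1$ is neither a critical value of $g_1$ nor one of $g_1(0),g_1(1)$. Suppose also that $l_1<\mu_2<u_1$ and $0<\mu_b<\mu_2$ for $b\ge3$.

The game restricted to arms 1 and 2 has the solution $\pi_1=\rho_2=(u_1-\mu_2)/(u_1-l_1)$. For $b\geq 3$,

$$(M\pi)_b=V-(\mu_2-\mu_b),\qquad(\rho^\top M)_b=V+(\mu_2-\mu_b),$$

so this is the unique solution of the full game. The same computation applies to the alternatives. Arm 2 leaves the support once some $\mu'_b$ exceeds $\mu_2$, while arm 1 leaves it only once some $\mu_b'$ exceeds $u_1$. The optimal regret is therefore

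$$\frac{(u_1-\mu_2)(\mu_2-l_1)}{u_1-l_1}\,T+\sum_{b\ge3}(\mu_2-\mu_b)\left[\frac{\pi_1}{d(\lambda_b,g_b(u_1))}+\frac{1-\pi_1}{d(\lambda_b,g_b(\mu_2))}\right]\log T+o(\log T).$$

## 7. Elements of proofs

We write $N_a$ for $N_a(T)$ and $F_{a,s}$ for the $s$-th feedback of arm $a$.

### 7.1 Proof of Proposition 2

Say $g_1(x)=g_1(y)$ with $x<y$. All level sets of the $g_a$ are closed and nowhere dense. We can thus choose $m\in(x,y)$ with $g_1(m)\ne g_1(x)$ and $g_2(m)\ne g_2(y)$. For $b\ge3$, choose $\mu_b<m$ with $g_b(\mu_b)\notin\{g_b(m),g_b(y)\}$.

The instances $(x,m,\mu_3,\dots)$ and $(y,m,\mu_3,\dots)$ have optimal arms 2 and 1, and both satisfy (2). They have the same mean feedbacks, hence the same expected pull counts. Every arm is suboptimal in at least one of them, so the two regrets sum to at least a positive constant times $T$. ∎

### 7.2 Proof of Theorem 1

We weight the change of measure of Lai and Robbins (1985) by the fraction of time spent on an arm.

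**Lemma 1.** *Let $\lambda,\lambda'\in(0,1)^K$, and suppose that $\mathbb E_{\lambda'}N_a=o(T^\alpha)$ for all $\alpha>0$. For every $\kappa\in(0,1)$,*

$$\mathbb E_\lambda\Big[\frac{N_a}T\,\mathbf 1\Big\{\sum_bN_b\,d(\lambda_b,\lambda'_b)\le(1-\kappa)\log T\Big\}\Big]\to0.$$

*Proof.* Call the event $E$. The log-likelihood ratio of $\lambda$ against $\lambda'$ is $\mathcal L=\sum_b\sum_{s\le N_b}\ell_b(F_{b,s})$, where $\ell_b(F_{b,s})$ has mean $d_b=d(\lambda_b,\lambda_b')$ under $\lambda$. Arms with $d_b=0$ contribute nothing. For the others, $N_b\le(\log T)/d_b$ on $E$, and the strong law of large numbers gives

$$\max_{n\le(\log T)/d_b}\Big|\sum_{s\le n}\ell_b(F_{b,s})-nd_b\Big|=o(\log T)\quad\text{almost surely}.$$

Hence $\mathbb P_\lambda(E,\ \mathcal L>(1-\kappa/2)\log T)\to0$. On the other hand,

$$\mathbb E_\lambda\Big[\frac{N_a}T\mathbf 1\{\mathcal L\le(1-\kappa/2)\log T\}\Big]\le T^{1-\kappa/2}\,\mathbb E_{\lambda'}\Big[\frac{N_a}T\Big]\to0.\qquad∎$$

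Fix $\lambda\in\Omega$ and write $S=S(\lambda)$. Efficiency gives $\Phi_\lambda(\mathbb E_\lambda N/T)\to V$. The minimizer of $\Phi_\lambda$ on $\Sigma$ is unique, so $\mathbb E_\lambda N/T\to\pi$.

For each $a\in S$, take a finite set $H_a\subset\operatorname{Alt}_a(\lambda)$. Let $C_a[H_a]$ be the value of (5) with only the constraints indexed by $H_a$. Define the event

$$E_a=\Big\{\sum_bN_b\,d(\lambda_b,\lambda'_b)>(1-\kappa)\log T\ \text{ for all }\lambda'\in H_a\Big\}.$$

For $\lambda'\in H_a$ we have $c_a(\lambda')>0$. Efficiency and (3) then give the hypothesis of Lemma 1. It follows that $\mathbb E_\lambda[(N_a/T)\mathbf 1_{E_a}]\to\pi_a$.

On $E_a$, the vector $N/((1-\kappa)\log T)$ is feasible for $C_a[H_a]$. Using (3) and $\sum_aN_a/T=1$,

$$\operatorname{Excess}_T(\lambda)\ \ge\ \sum_{a\in S}\mathbb E_\lambda\Big[\frac{N_a}T\mathbf 1_{E_a}\;c\cdot N\Big]\ \ge\ (1-\kappa)\log T\sum_{a\in S}\big(\pi_a-o(1)\big)\,C_a[H_a].$$

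It remains to show that $\sup_HC_a[H]=C_a$, the supremum being over finite $H$. Both the cost and the constraints involve only coordinates outside $S$, where $c_b>0$. For $t>\sup_HC_a[H]$, consider the sets of $H$-feasible vectors of cost at most $t$ in these coordinates. They are compact and have the finite intersection property. A common point is feasible for (5), so $C_a\le t$. Taking suprema over the $H_a$ and letting $\kappa\to0$ proves the theorem. ∎

### 7.3 Proof outline for Theorem 3

The lottery and the plans come from two lemmas.

**Lemma 2.** *Let $q:[0,1]^K\to\Sigma$ be $\mathcal C^2$ with positive coordinates. There is a procedure that draws an integer $\nu$, pulls each arm $\nu$ times, and outputs an arm with law exactly $q(\lambda)$, for every $\lambda$. The law of $\nu$ does not depend on $\lambda$, and $\mathbb E\min(\nu,T)=o(\log T)$.*

This is a multivariate $\mathcal C^2$ variant of the factories of Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011). Our proof uses a bias correction in the manner of Lorentz (1963) and the randomized telescoping of Rhee and Glynn (2015).

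**Lemma 3.** *The constants $C_a(x)$ are bounded on $\Gamma$. There are $L,\gamma_0>0$ and, for each $x\in\Gamma$ and $a\in S(x)$, a vector $\eta=\eta^{x,a}$ such that:*

1. *$|\eta|=L$ and $\min_b\eta_b\ge\gamma_0$;*
2. *$\sum_b\eta_b\,d(x_b,y_b)\ge1+\gamma_0$ for all $y\in\Gamma$ with $a\notin S(y)$;*
3. *$\Phi_x(\eta)\le LV(x)+C_a(x)+\gamma$.*

Set $\theta=\gamma/(K(2L+Kr^{-2}))$. Formula (6) defines a $\mathcal C^2$ map on $\Omega$ with positive coordinates, since $S$ is locally constant. Blend it with the uniform distribution, using a smooth cutoff that equals 1 on $\Gamma$ and has compact support in $\Omega$. The lottery is Lemma 2 applied to the result.

The two tests act as rejection sampling. They discard draws outside $S(\lambda)$, with error probability $O(1/T)$, so the committed arm has law $\pi(\lambda)+O(1/T)$. A drawn arm $a\in S(\lambda)$ usually passes the short test, at an excess cost close to $C_a\log T$. Averaging over the draw gives $C\log T$. Appendix I gives the full proof.

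## 8. Conclusion

The separation condition (2) cannot replace invertibility. For smooth corruption functions, the optimal regret still has an exact expansion down to the logarithmic term, and (1) is its invertible case. Two derivatives are the threshold for this expansion on the Hölder scale.

DTC-CF serves to prove tightness. It needs the horizon, its parameters are chosen by a diagonal argument, and its guarantee concerns expected regret. We leave open whether an anytime algorithm can attain $C$, what the second term is at irregular vectors, and whether the exponent in Theorem 2 is sharp.

## Appendix I. Proof of Theorem 3

Balls are connected, so $S$ is constant on each ball of radius $r$ centred in $\Gamma$. In particular, two points of $\Gamma$ within distance $2r$ have the same support. Also $\Gamma\subset[r,1-r]^K$. If $\Gamma$ is empty, the algorithm always uses the fallback and only part D below is needed.

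### A. Proof of Lemma 2

Let $\bar F_n$ be the vector of means of the first $n$ feedbacks of each arm. Define

$$\mathcal Dq(x)=\sum_bx_b(1-x_b)\,\partial_b^2q(x),\qquad q^{(n)}=q-\frac{\mathcal Dq}{2n},$$

$$D_n(x)=q^{(2n)}(x)-\mathbb E\big[q^{(n)}(\bar F_n)\mid\bar F_{2n}=x\big].$$

The conditional law is that of sampling without replacement, so $D_n$ does not depend on $\lambda$. The coordinates of $q^{(n)}$ sum to 1, and those of $D_n$ sum to 0.

Given $\bar F_{2n}=x$, the coordinates of $v=\bar F_n-x$ are independent and centred, with variances $x_b(1-x_b)/(2n-1)$. They satisfy $\mathbb P(|v_b|>t)\le2e^{-2nt^2}$ (Hoeffding, 1963). The second derivatives of $q$ are uniformly continuous, so Taylor's formula gives, uniformly in $x$,

$$\mathbb E\,q(x+v)=q(x)+\frac{\mathcal Dq(x)}{2(2n-1)}+o(1/n),\qquad\mathbb E\,\mathcal Dq(x+v)=\mathcal Dq(x)+o(1).$$

Since $\frac1{2(2n-1)}-\frac1{2n}=-\frac1{4n}+O(n^{-2})$, we get $\beta_n:=\max_x\|D_n(x)\|=o(1/n)$.

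Let $q_{\min}=\min_{a,x}q_a(x)>0$, $n_k=2^kn_0$ and $p_k=2\beta_{n_k}/q_{\min}$. Choose $n_0$ so large that every coordinate of $q^{(n_0)}$ is at least $q_{\min}/2$ and $\sum_{k\ge0}p_k\le1$. With probability $p_k$, take

$$\nu=2n_k,\qquad Y=q^{(n_0)}(\bar F_{n_0})+D_{n_k}(\bar F_{2n_k})/p_k.$$

With the remaining probability, take $\nu=n_0$ and $Y=q^{(n_0)}(\bar F_{n_0})$. In every case $Y\in\Sigma$, and the procedure outputs an arm drawn from $Y$. Its law is

$$\mathbb EY=\mathbb Eq^{(n_0)}(\bar F_{n_0})+\sum_{k\ge0}\Big(\mathbb Eq^{(n_{k+1})}(\bar F_{n_{k+1}})-\mathbb Eq^{(n_k)}(\bar F_{n_k})\Big)=\lim_k\mathbb Eq^{(n_k)}(\bar F_{n_k})=q(\lambda).$$

For $n\ge n_0$ we have $\mathbb P(\nu>n)=\sum_{k:\,2n_k>n}p_k=o(1/n)$. Summing over $n<T$ gives the last claim. ∎

### B. Proof of Lemma 3

Let $B=1/(2r^2)$. By Pinsker's inequality, $B\,d(x_b,y_b)\ge1$ whenever $|x_b-y_b|\ge r$. Every point of $\operatorname{Alt}_a(x)$ is farther than $r$ from $x$. So $(B,\dots,B)$ is feasible in (5), and $C_a(x)\le KB$.

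Take a feasible $\zeta^0$ of cost at most $C_a(x)+\gamma/3$, and put $J=S(x)\cup\{b:\zeta^0_b\ge B\}$. Let $\zeta^1$ equal $B$ on $J$ and $\zeta^0$ elsewhere. Its cost is no larger, since $c$ vanishes on $S(x)$.

Let $y\in\Gamma$ with $a\notin S(y)$. We claim that $\sum_b\zeta_b^1d(x_b,y_b)\ge1$. This is immediate if $|x_b-y_b|\ge r$ for some $b\in J$. Otherwise, let $y'$ equal $x$ on $J$ and $y$ elsewhere. Then $\|y'-y\|\le r$, so $y'\in\Omega$ and $S(y')=S(y)$. Thus $y'\in\operatorname{Alt}_a(x)$, and

$$1\le\sum_b\zeta_b^0\,d(x_b,y'_b)=\sum_{b\notin J}\zeta^1_b\,d(x_b,y_b).$$

Add $\gamma/(3K)$ to each coordinate of $\zeta^1$ to obtain $\zeta\in[0,B+1]^K$. Its cost is at most $C_a(x)+2\gamma/3$. Set $\gamma_0=2r^2\gamma/(3K)$. Every coordinate of $\zeta$ is at least $\gamma_0$, and $\zeta$ satisfies property 2 because $\|x-y\|>r$.

We now add pulls so that the excess matches the linear cost. For $t\ge0$, let

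$$h_t(x,\zeta)=\min_{\xi\in\Sigma}\Phi_x(\zeta+t\xi)-(|\zeta|+t)V(x).$$

This is continuous in $(x,\zeta)$. It is nonincreasing in $t$, because $\Phi_x(n+s\pi(x))\le\Phi_x(n)+sV(x)$. By the minimax theorem, with $M$ and $V$ evaluated at $x$,

$$h_t(x,\zeta)=\max_{\sigma\in\Sigma}\Big\{\sigma^\top M\zeta-t\big[V-\min_b(\sigma^\top M)_b\big]\Big\}-|\zeta|V.$$

The square bracket is continuous, nonnegative, and zero only at $\sigma=\rho(x)$. Hence $h_t(x,\zeta)$ decreases to $c(x)\cdot\zeta$ as $t\to\infty$. The limit is continuous, so by Dini's theorem the convergence is uniform on $\Gamma\times[0,B+1]^K$.

Choose $t_0$ such that $h_t\le c\cdot\zeta+\gamma/3$ on this set for $t\ge t_0$, and put $L=t_0+K(B+1)$. Take $\eta=\zeta+(L-|\zeta|)\xi$, where $\xi$ attains the minimum in $h_{L-|\zeta|}$. It has all three properties. ∎

### C. The regret for fixed parameters

We show that, uniformly over $\lambda\in\Gamma$,

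$$\operatorname{Excess}_T(\lambda)\le\big(C(\lambda)+3\gamma+o(1)\big)\log T.\tag{7}$$

All $o(\cdot)$ and $O(\cdot)$ terms in this part are uniform over $\Gamma$. Give each sampling stage and each run of the lottery its own independent stream of feedbacks. For the analysis, let steps 1–4 finish even if the horizon is reached. They end almost surely, so $\hat a$ is always defined.

**The law of the committed arm.** Let $a^*$ be the first of $\hat a_0,\hat a_1,\dots$ in $S(\lambda)$. By (6), its law is exactly $\pi(\lambda)$. We have $\hat a=a^*$ unless one of three events occurs.

*The fallback is used.* This requires $\|\tilde\lambda-\lambda\|>\delta$, which has probability at most $2K\exp(-2(\log T)^{7/4})=O(1/T)$.

*The short test accepts an arm outside $S(\lambda)$.* Condition on $x$ and $\hat a_0\in S(x)\setminus S(\lambda)$. The function $d$ is uniformly continuous on $[0,1]\times[r,1-r]$. By Chernoff's bound and properties 1 and 2, the probability of acceptance is at most

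$$\exp\Big(-\log T\sum_b\eta^{x,\hat a_0}_b\inf_{z\in[0,1],\,|z-x_b|\le3\delta}d(z,\lambda_b)\Big)\le T^{-(1+\gamma_0-o(1))}=O(1/T).$$

*The long test returns $S(y)\ne S(\lambda)$.* Except with probability $2K/T^2$, its means are within $r$ of $\lambda$. In that case $\|y-\lambda\|\le2r$, and the supports agree.

The law $p$ of $\hat a$ therefore satisfies $|p-\pi(\lambda)|=O(1/T)$, and

$$\Phi_\lambda(p)\le V(\lambda)+O(1/T).\tag{8}$$

**The typical run.** Let $\mathcal G_0=\{\|\hat\lambda-\lambda\|\le\delta\}$. Its complement has probability at most $2K\exp(-2(\log T)^{1/4})$. On $\mathcal G_0$ we have $\lambda\in\Gamma_0$. So $x$ is defined and, for large $T$,

$$\|x-\lambda\|\le2\delta,\qquad S(x)=S(\lambda),\qquad C(x)\le C(\lambda)+\gamma.$$

Let $\mathcal G$ be the event that $\mathcal G_0$ holds, $\hat a_0\in S(\lambda)$, and the short test accepts. Given the first two conditions, the test rejects with probability at most $2K\exp(-2\gamma_0\delta^2\log T)=o(1)$. Hence $\mathbb P(\mathcal G^c)\le K\theta+o(1)$.

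**Counting pulls.** The second stage of step 1 occurs only outside $\mathcal G_0$, so step 1 uses $o(\log T)$ pulls in expectation. Given the other streams, the number of lottery runs is a stopping time with mean at most $1/q_{\min}$. By Wald's identity and Lemma 2, the lotteries use $o(\log T)$ expected pulls before the horizon.

On $\mathcal G$, step 5 starts after at least $L\log T$ rounds. Write $e_a$ for the coordinate vectors. For large $T$ we thus have, coordinatewise,

$$N(T)\le(T-L\log T)\,e_{\hat a}+\mathbf 1_{\mathcal G}\,(\log T)\,\eta^{x,\hat a_0}+Z.$$

Here $Z\geq 0$ counts step 1, the lottery pulls before the horizon, and rounding. On $\mathcal G^c$ it also counts both tests and $L\log T$ extra pulls of $\hat a$. By the choice of $\theta$,

$$\mathbb E|Z|\le\mathbb P(\mathcal G^c)(2L+Kr^{-2})\log T+o(\log T)\le(\gamma+o(1))\log T.$$

Monotonicity and sublinearity of $\Phi_\lambda$ give

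$$R_T(\lambda)\le(T-L\log T)\,\Phi_\lambda(p)+\log T\ \mathbb E\big[\mathbf 1_{\mathcal G}\Phi_\lambda(\eta^{x,\hat a_0})\big]+(\gamma+o(1))\log T.\tag{9}$$

**The cost of the short test.** The maps $M$, $V$ and $\pi$ are uniformly continuous on $\Gamma$. By property 3, on $\mathcal G$,

$$\Phi_\lambda(\eta^{x,\hat a_0})\le LV(\lambda)+C_{\hat a_0}(x)+\gamma+o(1).$$

The draw $\hat a_0$ is independent of step 1. On $\mathcal G_0$, each $a\in S(\lambda)$ has $q_a(\lambda)\le\pi_a(\lambda)\le\pi_a(x)+o(1)$. Since the $C_a$ are bounded on $\Gamma$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}C_{\hat a_0}(x)\big]\le\mathbb E\big[\mathbf 1_{\mathcal G_0}C(x)\big]+o(1)\le C(\lambda)+\gamma+o(1).$$

Substituting these two bounds and (8) into (9) proves (7).

### D. Choosing the parameters

For $k\ge3$, let $\Gamma_k$ be the set of points at distance at least $2/k$ from $\mathbb R^K\setminus\Omega$, and take $r=\gamma=1/k$. By (7), there is an increasing sequence $T_k\to\infty$ such that, for $T\ge T_k$, we have $\delta<1/k$ and these parameters give

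$$\operatorname{Excess}_T(\lambda)\le\big(C(\lambda)+4/k\big)\log T\qquad\text{for all }\lambda\in\Gamma_k.$$

Use the $k$-th parameters when $T_k\le T<T_{k+1}$. Each $\lambda\in\Omega$ lies in $\Gamma_k$ for all large $k$, so $\limsup_T\operatorname{Excess}_T(\lambda)/\log T\le C(\lambda)$. The algorithm is thus uniformly efficient, and Theorem 1 gives equality.

Now let $\lambda\in\Lambda\setminus\Omega$. Its distance from $\Gamma_k$ exceeds $2\delta$. With probability $1-o(1)$, both $\hat\lambda$ and $\tilde\lambda$ are within $\delta$ of $\lambda$, and the fallback is used after $O(\log^2T)$ pulls. Its substitute for $l_a$ then lies between

$$\min\{m:(m,y)\in G_a,\ |y-\lambda_a|\le2\delta\}\quad\text{and}\quad l_a.$$

The first quantity tends to $l_a$ because $G_a$ is compact. The same argument applies to $u_a$. So the fallback strategy is $o(1)$-optimal in the game at $\lambda$, and convexity of $\Phi_\lambda$ gives $R_T(\lambda)\le TV(\lambda)+o(T)$. ∎

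## Appendix II. Proof of Theorem 2

The exponent comes from the fact that polynomials of degree $T$ with bounded Bernstein coefficients vary on the scale $T^{-1/2}$ (Lorentz, 1963; Holtz et al., 2011).

**Construction.** The Weierstrass function $W(y)=\sum_{j\ge1}2^{-\beta j}\cos(2^jy)$ is $\mathcal C^\beta$. On $I=[\frac14,\frac12]$, let $h(y)=y/2+\kappa W(y)$. Take $\kappa>0$ so small that $h'>0$ and $h(I)\subset[0.1,0.3]$.

Set $g_1(m)=h^{-1}(m)$ on $h(I)$ and $g_1(m)=h^{-1}(m-\frac12)$ on $h(I)+\frac12$. Extend $g_1$ to a $\mathcal C^\beta$ map $[0,1]\to[0,1]$ that is below $\frac14$ to the left of the first interval and above $\frac12$ to the right of the second. Then $l_1(y)=h(y)$ and $u_1(y)=h(y)+\frac12$ for $y\in I$.

Let $g_2$ be the identity and $U=I\times[0.4,0.5]$. For $\lambda=(y,m)\in U$ we have $P,Q\ge0.1$, and (4) gives $\pi_1=2h(y)+1-2m$. With $p_T=\mathbb E_\lambda N_1/T$,

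$$\operatorname{Excess}_T(\lambda)\ge0.1\,T\,|p_T-\pi_1|.\tag{10}$$

**Smoothness of $p_T$.** Fix $m$. Then $p_T(y)=\mathbb E_y\,w(F_{1,1},\dots,F_{1,T})$ for a $[0,1]$-valued function $w$ that does not depend on $y$. Put $\xi_s=(F_{1,s}-y)/(y(1-y))$. A change of measure gives

$$p_T(y+t)=\mathbb E_y\Big[w\prod_{s\le T}(1+t\xi_s)\Big].$$

Products of the $\xi_s$ over distinct index sets are orthogonal. By Cauchy–Schwarz, for each fixed $k$ and uniformly on $I$,

$$|p_T^{(k)}(y)|\le k!\binom Tk^{1/2}(y(1-y))^{-k/2}=O(T^{k/2}).\tag{11}$$

**Category argument.** Fix $\alpha\in(0,1-\beta/2)$ and an integer $n$. The excess is continuous on $U$, so

$$Z_{\alpha,n}=\{\lambda\in U:\operatorname{Excess}_T(\lambda)\le nT^\alpha\text{ for all }T\}$$

is closed. Suppose it contains $I'\times\{m\}$ for an open interval $I'$. Take a smooth $\varphi$ with compact support in $I'$ and integral 1, and define

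$$\mathcal I_j(\psi)=\int\psi(y)\varphi(y)\cos(2^jy)\,dy.$$

The Fourier transform of $\varphi$ decays faster than any power, and $|2^i\pm2^j|\ge2^{j-1}$ for $i\ne j$. Hence

$$\mathcal I_j(\pi_1)=\kappa2^{-\beta j}+O(2^{-2j}).\tag{12}$$

Choose $s<2$ with $s(1-\alpha)>\beta$, and let $T=\lceil2^{sj}\rceil$. By (10),

$$\mathcal I_j(\pi_1-p_T)=O(T^{\alpha-1})=o(2^{-\beta j}).$$

Integrating by parts $k$ times and using (11) gives $\mathcal I_j(p_T)=O((2^{-j}\sqrt T)^k)$. This is $o(2^{-\beta j})$ for large $k$. The two estimates contradict (12).

Each $Z_{\alpha,n}$ is therefore nowhere dense. Baire's theorem, applied over rational $\alpha$ and integer $n$, completes the proof. ∎

## Appendix III. Proof of Proposition 1

By Sard's theorem, the critical values of $g_a$, together with $g_a(0)$ and $g_a(1)$, form a null set. Any other $y\in\Lambda_a$ is interior to $\Lambda_a$ and has finitely many preimages, all interior points with $g_a'\ne0$. By compactness and the inverse function theorem, the preimages of nearby values are given by finitely many $\mathcal C^2$ branches. So $l_a$ and $u_a$ are $\mathcal C^2$ near $y$. By Fact 1, it remains to show that both optimal strategies are unique for almost every $\lambda$.

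Put $w_j=u_j-l_j$. We claim that almost every $\lambda$ has distinct $l_j$, distinct $u_j$, and

$$\sum_{j\in J}\frac{l_i-l_j}{w_j}\ne1,\qquad\sum_{j\in J}\frac{u_j-u_i}{w_j}\ne1\qquad\text{for all }i\text{ and all }J\subset\{j\ne i:w_j>0\}.\tag{13}$$

Indeed, given the coordinates other than $\lambda_i$, each forbidden equality holds for at most one value of $l_i$ or $u_i$. That value determines $\lambda_i=g_i(l_i)=g_i(u_i)$. Fubini's theorem proves the claim. Fix such a $\lambda$.

*The learner.* For $p\in\Sigma$ we have $(Mp)_j=u_j-w_jp_j-l\cdot p$. The learner thus minimizes $z-l\cdot p$ subject to $u_j-w_jp_j\le z$ for all $j$. Let $i$ maximize $l_i$. For each feasible $z$, the unique best $p$ gives every $j\ne i$ its least allowed weight. The resulting value is

$$z-l_i+\sum_{j\ne i,\ w_j>0}\frac{(l_i-l_j)(u_j-z)_+}{w_j}.$$

This is convex and piecewise linear in $z$, with no zero slope by (13). So the optimal $z$ and $p$ are unique.

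*Nature.* For $\sigma\in\Sigma$ we have $(\sigma^\top M)_a=u\cdot\sigma-l_a-w_a\sigma_a$. Nature thus maximizes $u\cdot\sigma-z$ subject to $l_a+w_a\sigma_a\le z$ for all $a$. For each feasible $z$, the unique best $\sigma$ fills the arms up to their limits in decreasing order of $u_a$. Let $i$ be the last arm to receive weight and $J=\{j:u_j>u_i\}$. Then $w_j>0$ on $J$, and the value is

$$u_i-z+\sum_{j\in J}\frac{(u_j-u_i)(z-l_j)}{w_j}.$$

As the value of a linear program, this is concave and piecewise linear in $z$. It has no zero slope by (13), so Nature's optimal strategy is unique too. ∎

## Appendix IV. Proof of Proposition 3

For any sampling rule,

$$\sum_{t\le T}\mathbb P_\lambda\big(N_1(t)\,d(\hat\lambda_1(t),\lambda_1)>f(t)\big)=O(\log\log T)$$

(Cappé et al., 2013; Gajane et al., 2018, Appendix I). Outside these events the index of arm 1 is at least $u_1$, since $g_1(u_1)=\lambda_1$. Arm 2 can then be pulled only if $N_2(t)\,d(\hat\lambda_2(t),g_2(m))\le f(T)$ for some $m\ge u_1$.

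Since $u_2<u_1$, the compact set $g_2([u_1,1])$ is at some distance $2\kappa>0$ from $\lambda_2$. By Pinsker's inequality, such a pull requires $N_2(t)\le f(T)/(2\kappa^2)$ or $|\hat\lambda_2(t)-\lambda_2|>\kappa$. By Hoeffding's inequality, the expected number of pulls of the second kind is bounded. Hence $\mathbb E_\lambda N_2=O(\log T)$. This part did not use $u_1<1$.

Now take $m>u_1$ with $g_2(m)\in(0,1)$, and put $\lambda'=(\lambda_1,g_2(m))$. Then $u_2(\lambda'_2)>u_1$, so the first part with the arms exchanged gives $\mathbb E_{\lambda'}N_1=O(\log T)$. Under $\lambda$, $N_1/T\to1$ in probability. Lemma 1 with $a=1$ therefore yields

$$\liminf_{T\to\infty}\frac{\mathbb E_\lambda N_2}{\log T}\ge\frac1{d(\lambda_2,g_2(m))}.$$

The bound is trivial when $g_2(m)\in\{0,1\}$, and it extends to $m=u_1$ by continuity. ∎
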